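# The Competition Profile: Exactly When Effect Size Heterogeneity Helps the Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

Given two distributions of effect sizes with the same sparsity, when does the Lasso select variables better under one than under the other? For Gaussian designs with linear sparsity, Wang, Yang and Su identified the two extremes: infinitely heterogeneous effects are best and, without noise, equal effects are worst. We answer the question for an arbitrary pair of distributions, at every noise level. The *competition profile* records, for each effect, the energy of the noise and of all weaker effects relative to its own. We prove that one distribution has a uniformly better trade-off between true and false positives, for all sampling ratios and sparsity levels, *if and only if* its profile is pointwise smaller. Without noise and below the Donoho–Tanner transition, the maximum of the profile also measures the power lost relative to the optimal trade-off, up to a factor that tends to one for sparse signals. In that regime the comparison holds along the entire Lasso path for deterministic coefficients of arbitrary dynamic range.

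## 1 Introduction

Suppose that $y=X\beta+z$, where $X$ is an $n\times p$ design, $\beta$ has $k$ nonzero entries, and $z$ is noise. The Lasso
$$\widehat\beta(\lambda)=\operatorname*{argmin}_{b}\ \tfrac12\|y-Xb\|^2+\lambda\|b\|_1$$
selects the variables with $\widehat\beta_j(\lambda)\ne0$. Its true positive proportion $\mathrm{TPP}_\lambda$ is the fraction of the $k$ true variables that are selected. Its false discovery proportion $\mathrm{FDP}_\lambda$ is the fraction of selected variables that have $\beta_j=0$.

When $X$ is Gaussian and $n,p,k$ are proportional, Su, Bogdan and Candès (2017) showed that the pairs (TPP, FDP) stay above a curve $q^\Delta$. Wang, Yang and Su (2022), henceforth WYS, proved that this curve is approached when the effects take many widely separated values. They also proved that, without noise, equal effects give the worst curve $q^\nabla$. They named the region between the two curves the Lasso Crescent, attributed it to *effect size heterogeneity*, and left open how to define that notion formally.

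Wang, Yang, Bu and Su (2020) determined all points that some prior and noise level can achieve. Other selection rules were studied by Wang, Weng and Maleki (2020) and Bu, Klusowski, Rush and Su (2023). To our knowledge, no criterion was available for ordering the curves of two given priors when neither is extreme. The natural guess is wrong: effects that are stronger and also more unequal in the Lorenz order can give a worse trade-off (Section 5).

This paper gives the exact criterion. Sort the nonzero magnitudes as $b_1\le\dots\le b_k$, let $\sigma^2$ be the noise variance, and form the ratios
$$\frac{n\sigma^2+b_1^2+\dots+b_i^2}{k\,b_i^2},\qquad i=1,\dots,k.\tag{1.1}$$
Informally, when the $i$th effect is about to enter the model, it competes with the noise and with the effects that have not entered. Theorem 1 shows that lowering all these ratios improves the trade-off uniformly, and that nothing else does. Theorem 2 shows that the largest ratio measures the distance to $q^\Delta$. The two boundaries of WYS are the endpoint cases of these results. Theorem 3 lets us dispense with a fixed prior and with a bounded range of $\lambda$.

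The ratios (1.1) have antecedents. They are essentially the reciprocals of the signal-to-interference-and-noise ratios of Fletcher, Rangan and Goyal (2012). Those authors used the smallest such ratio in a sufficient condition for exact recovery by a sequential detector, and they optimized it with exponential power profiles. Without noise, the order defined by (1.1) lies between the classical star and Lorenz orders (Shaked and Shanthikumar, 2007). It is a lower-tail counterpart of the order of Belzunce, Pinar, Ruiz and Sordo (2012).

The proof of the upper boundary in WYS uses Jensen's inequality, so it needs one of the two priors to have constant magnitude. We instead write both the risk and the power of soft thresholding as integrals of the truncated second moments of the prior. The ratio of the two kernels turns out to be monotone, which permits a sign-change argument in the tradition of Karlin (1968).

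### 1.1 Organization

Section 2 states the comparison theorem and its quantitative companion. Section 3 treats deterministic coefficients. Section 4 proves the results of Section 2. Section 5 gives examples, and Section 6 lists open questions. The remaining proofs are in the appendix.

## 2 The Competition Profile

We use the working hypotheses of WYS, with $X,\beta,z$ independent.

*Design.* The entries of $X$ are i.i.d. $\mathcal N(0,1/n)$, and $n/p\to\delta>0$.

*Coefficients.* The $\beta_j$ are i.i.d. from a prior $\Pi$. It equals zero with probability $1-\epsilon\in(0,1)$ and otherwise equals a nonzero random variable $\Pi^\star$. We write $Z=(\Pi^\star)^2$.

*Noise.* The entries of $z$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma\ge0$. We measure the noise by its energy per true variable,
$$\nu=\delta\sigma^2/\epsilon .$$

Let $W$ be standard normal, with density $\phi$ and distribution function $\Phi$, and let $\eta_\alpha$ denote soft thresholding at $\alpha$. For $s\ge0$ put
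$$x_\alpha(s)=\mathbb P(|\sqrt s+W|>\alpha),\qquad r_\alpha(s)=\mathbb E\big(\eta_\alpha(\sqrt s+W)-\sqrt s\big)^2 .$$
Abbreviate $x_0=x_\alpha(0)=2\Phi(-\alpha)$ and $r_0=r_\alpha(0)$. For $\alpha>\alpha_0:=\inf\{\alpha>0:r_0<\delta\}$, the state evolution equation is
$$\delta=\frac{\delta\sigma^2}{\tau^2}+(1-\epsilon)r_0+\epsilon\,\mathbb E\,r_\alpha(Z/\tau^2).\tag{2.1}$$
The right side decreases strictly in $\tau$, with limit $r_0$. Hence there is a unique root $\tau>0$, except when $\sigma=0$ and
$$N(\alpha):=(1-\epsilon)r_0+\epsilon(1+\alpha^2)\le\delta .$$
In that case set $\tau=0$. Then $\tau$ is continuous in $\alpha$, and so are
$$u_\Pi(\alpha)=\mathbb P(|\Pi^\star+\tau W|>\alpha\tau),\qquad \zeta=1-\frac{(1-\epsilon)x_0+\epsilon u_\Pi(\alpha)}{\delta}.$$
Call $\alpha$ *admissible* if $\tau>0$ and $\zeta>0$, and define
$$F(\alpha,u)=\frac{(1-\epsilon)x_0}{(1-\epsilon)x_0+\epsilon u}.$$

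If $\mathbb E\Pi^2<\infty$, then $(\mathrm{TPP}_\lambda,\mathrm{FDP}_\lambda)$ converges in probability to $(u_\Pi(\alpha),F(\alpha,u_\Pi(\alpha)))$, where $\alpha$ is the admissible value with $\lambda=\alpha\tau\zeta$. The convergence is uniform for $\lambda$ in compact subsets of $(0,\infty)$ (Bayati and Montanari, 2012; Su et al., 2017, Lemma A.2). Accordingly, the *trade-off curve* is
$$q^\Pi(u)=\inf\{F(\alpha,u):\alpha\text{ admissible},\ u_\Pi(\alpha)=u\},\qquad0<u<1,$$
with $q^\Pi(u)=1$ if the power $u$ is not attained. This is the smallest limiting FDP at power $u$. It agrees with the curve of WYS when power is monotone along the path. The definition, like our proofs, needs neither that monotonicity nor any moment condition.

### 2.1 Comparing two priors

**Definition 2.1.** Let $Q$ be the left-continuous quantile function of $Z$, and let $L(v)=\int_0^vQ$. The *competition profile* of $\Pi^\star$ at noise level $\nu$ is
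$$C^\nu(v)=\frac{\nu+L(v)}{Q(v)},\qquad 0<v<1 .$$

For the empirical distribution of a vector, the profile has slope one on each interval $((i-1)/k,i/k)$ and reaches (1.1) at its right end. Subscripts $1,2$ will distinguish the objects attached to two priors.

**Theorem 1.** *Fix $\nu\ge0$ and two laws $\Pi_1^\star,\Pi_2^\star$. With $\sigma^2=\nu\epsilon/\delta$, the following are equivalent.*

*(a) $C_2^\nu\le C_1^\nu$ on $(0,1)$.*

*(b) $q^{\Pi_2}\le q^{\Pi_1}$ on $(0,1)$, for every $\delta>0$ and every $\epsilon\in(0,1)$.*

*(c) $q^{\Pi_2}\le q^{\Pi_1}$ on $(0,1)$, for one $\delta>0$ and a sequence $\epsilon\to0$.*

*Under (a), $u_{\Pi_2}(\alpha)\ge u_{\Pi_1}(\alpha)$ for all $\alpha>\alpha_0$. If the two profiles are also not identical, then $q^{\Pi_2}(u)<q^{\Pi_1}(u)$ at every power $u\in(0,1)$ that $\Pi_1$ attains.*

**Remark 2.2.** Every prior has $C^0(v)\le v$, with equality throughout exactly when $|\Pi^\star|$ is constant. So the upper boundary of WYS, with its strictness, is the case where $\nu=0$ and $\Pi_1^\star$ is constant. Theorem 1 holds on both sides of the Donoho–Tanner transition.

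WYS observed that stronger signals need not help. The next result says exactly when they do. We say that $\Pi_2$ *dominates* $\Pi_1$ at level $\nu$ if (b) holds.

**Corollary 2.3.**

*(a) $\Pi_2$ dominates $\Pi_1$ at every noise level if and only if it is both stronger, $Q_2\ge Q_1$, and more heterogeneous, $C_2^0\le C_1^0$.*

*(b) At any level $\nu>0$, a prior $\Pi$ dominates equal effects of size $M$ if and only if $|\Pi^\star|\ge M$ almost surely.*

*(c) At any level $\nu>0$, if $Z_1$ and $Z_2$ have different laws and the same finite mean, then neither prior dominates the other.*

### 2.2 Inside the Lasso Crescent

In this subsection $\sigma=0$ and $(\delta,\epsilon)$ is *below the transition*, meaning that $\min_{\alpha\ge0}N(\alpha)<\delta$. Let $\alpha_+$ be the largest root of $N(\alpha)=\delta$. After rearranging its defining equation, the lower boundary $q^\Delta$ of Su et al. is traced by $(u^\Delta(\alpha),F(\alpha,u^\Delta(\alpha)))$, where
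$$u^\Delta(\alpha)=x_0+(1-x_0)\frac{\delta-r_0}{\epsilon(1+\alpha^2-r_0)},\qquad\alpha>\alpha_+ .$$
The false positive rate $2\Phi(-\alpha)$ does not depend on the prior, which suggests the following definition.

**Definition 2.4.** The *price* of $\Pi$ is its largest loss of power against the lower boundary at an equal false positive rate. Its *competition index* is the height of its noiseless profile:
$$\operatorname{price}(\Pi)=\sup_{\alpha>\alpha_+}\big(u^\Delta(\alpha)-u_\Pi(\alpha)\big),\qquad\chi(\Pi)=\sup_{0<v<1}C^0(v)\in(0,1].$$

For $0<t\le1$, let $\Pi^{[t]}$ be the prior with $Q(v)=\exp((v-t)_+/t)$. Thus $\Pi^{[1]}$ has equal effects.

**Theorem 2.** *There is $\kappa(\epsilon)>0$, with $\kappa(\epsilon)\to1$ as $\epsilon\to0$, such that the following hold for every prior $\Pi$.*

*(a) $\kappa(\epsilon)\,\chi(\Pi)\le\operatorname{price}(\Pi)\le\chi(\Pi)$.*

*(b) If $\chi(\Pi)\le t$, then $q^\Pi\le q^{\Pi^{[t]}}$. This is sharp, since $\chi(\Pi^{[t]})=t$.*

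So the price of a sequence of priors vanishes if and only if the index does. Part (b) gives a nested family of sharp crescents, the largest of which is that of WYS.

**Corollary 2.5.**

*(a) Over priors with at most $m$ nonzero magnitudes, the infimum of the price lies between $\kappa(\epsilon)/m$ and $1/m$.*

*(b) Over priors with $1\le|\Pi^\star|\le R$, it lies between $\kappa(\epsilon)/(1+2\log R)$ and $1/(1+2\log R)$.*

*(c) The heterogeneous prior of WYS, with $\Pi^\star$ uniform on $\{M,\dots,M^m\}$ and $M>1$, has index $m^{-1}\sum_{i=0}^{m-1}M^{-2i}$. Its price tends to zero if and only if $m\to\infty$ and $M^m\to\infty$.*

WYS let both $m$ and $M$ diverge and gave no rate. By (c), the fixed ratio $M=2$ already gives a price of at most $4/(3m)$, which is the best possible order in $m$.

## 3 The Entire Lasso Path

A fixed prior with $\lambda$ in a compact interval cannot describe coefficients such as $\beta_j=2^j$, whose range grows with the dimension. We now let $\beta$ be any deterministic vector. The quantities of Section 2 are computed with $\delta=n/p$, $\epsilon=k/p$ and the empirical distribution of $\beta$, and we write $u_\beta$ for the power.

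**Theorem 3.** *Fix $K\ge2$ and $\xi\in(0,1)$. There are $c>0$ and $n_0$, depending only on $K$ and $\xi$, with the following property. Let $n\ge n_0$, $n/K\le k<p\le Kn$ and $\sigma\ge0$, and let $\beta$ have $k$ nonzero entries. With probability at least $1-e^{-cn}$, simultaneously for all admissible $\alpha$ with $\min(\alpha,\zeta)\ge1/K$, the numbers of true and false selections at $\lambda=\alpha\tau\zeta$ are within $\xi n$ of $k\,u_\beta(\alpha)$ and $2(p-k)\Phi(-\alpha)$, respectively.*

The closest results are those of Miolane and Montanari (2021) and Celentano, Montanari and Wei (2023), which take $\sigma>0$ and $\lambda$ in a compact interval. Our proof, in Appendix A.1, follows their strategy of applying Gordon's inequality to both the estimate and its subgradient.

**Corollary 3.1.** *Let $\sigma=0$, and let $(n/p,k/p)$ converge to a point below the transition. Let $\beta^{(1)},\beta^{(2)}$ be any vectors with $k$ nonzero entries such that each ratio (1.1) is at most as large for $\beta^{(2)}$ as for $\beta^{(1)}$. Write $(\mathrm{TPP}_i,\mathrm{FDP}_i)$ for the performance under $\beta^{(i)}$ at penalty $\lambda_i$. For every $\xi>0$, the following hold with probability tending to one.*

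*(a) There are no $\lambda_1,\lambda_2>0$ with $\mathrm{TPP}_1-\xi>\mathrm{TPP}_2\ge\xi$ and $\mathrm{FDP}_1+\xi<\mathrm{FDP}_2$.*

*(b) For every $\lambda_1>0$ with $\mathrm{TPP}_1\ge\xi$, some $\lambda_2>0$ has $\mathrm{TPP}_2\ge\mathrm{TPP}_1-\xi$ and $\mathrm{FDP}_2\le\mathrm{FDP}_1+\xi$.*

### 3.1 Proof of Corollary 3.1

We need the following description of noiseless paths. Part (a) is also stated in the appendix of WYS. Appendix A.2 proves all three parts.

**Lemma 3.2.** *Let $\sigma=0$ and let $(\delta,\epsilon)$ be below the transition. For every prior, as $\alpha$ ranges over $(\alpha_+,\infty)$:*

*(a) $u_\Pi(\alpha)$ and $F(\alpha,u_\Pi(\alpha))$ are strictly decreasing;*

*(b) $\zeta\ge\alpha_+N'(\alpha_+)/(2\delta)>0$;*

*(c) $\alpha\tau$ and $\alpha\tau\zeta$ each take every positive value.*

By (c), each $\lambda_i>0$ corresponds to some $\alpha_i>\alpha_+$. By (b) and the continuity of $\alpha_+$ in $(\delta,\epsilon)$, a single $K$ makes Theorem 3 apply to both paths in their entirety. Where the power is bounded below, small errors in the counts give small errors in TPP and FDP. It therefore suffices to compare the predicted values.

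Put $u_i=u_{\beta^{(i)}}$. Theorem 1 gives $u_2\ge u_1$, so the choice $\alpha_2=\alpha_1$ proves (b). For (a), if $\alpha_1\ge\alpha_2$, then $u_1(\alpha_1)\le u_1(\alpha_2)\le u_2(\alpha_2)$. If $\alpha_1<\alpha_2$, then
$$F(\alpha_1,u_1(\alpha_1))\ge F(\alpha_2,u_1(\alpha_2))\ge F(\alpha_2,u_2(\alpha_2)).\qquad\square$$

## 4 Proofs for the Competition Profile

We begin with some facts about soft thresholding. The subscript $\alpha$ is dropped when it is fixed, and unmarked integrals run over $(0,\infty)$.

Differentiation gives
$$\frac{d}{dt}\mathbb E(\eta_\alpha(t+W)-t)^2=2t\,\mathbb P(|t+W|\le\alpha).$$
Thus $r'=1-x$. Also $r(\infty)=1+\alpha^2$. By Euler's product for $\sinh$,
$$g(s):=x'(s)=\phi(\alpha)e^{-s/2}\frac{\sinh(\alpha\sqrt s)}{\sqrt s}=\alpha\phi(\alpha)e^{-s/2}\prod_{j\ge1}\Big(1+\frac{\alpha^2s}{\pi^2j^2}\Big).$$
Consequently,
$$\psi(s):=-\frac{g'(s)}{g(s)}=\frac12-\sum_{j\ge1}\frac{\alpha^2}{\pi^2j^2+\alpha^2s}\tag{4.1}$$
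is bounded and *strictly increasing*. Integrating $r'(s)=\int_s^\infty g$ and $x'(s)=\int_s^\infty\psi g$ yields
$$r(s)-r_0=\int\min(s,\theta)\,g(\theta)\,d\theta,\qquad x(s)-x_0=\int\min(s,\theta)\,\psi(\theta)g(\theta)\,d\theta .\tag{4.2}$$
Note that $\int g=1-x_0$, $\int\psi g=g(0)$ and $\int\theta g=1+\alpha^2-r_0$.

As $\alpha\to\infty$,
$$x_\alpha(\alpha^2s)\to\mathbf 1\{s>1\}\quad(s\ne1),\qquad\sup_{s\ge0}\big|\alpha^{-2}r_\alpha(\alpha^2s)-\min(s,1)\big|\to0 .\tag{4.3}$$
The second limit holds pointwise because $r'=1-x$. It is uniform because $r$ is increasing and bounded by $1+\alpha^2$.

Finally, $|\eta_\alpha(t+W)-t|\ge\alpha-|W|$ whenever $|t+W|>\alpha$. Markov's inequality then gives
$$x_\alpha(s)\le2\Phi(-\alpha/2)+4r_\alpha(s)/\alpha^2.\tag{4.4}$$
Together with (2.1), this shows that $u_\Pi(\alpha)\to0$ as $\alpha\to\infty$.

### 4.1 The comparison theorem

Each direction of Theorem 1 rests on one lemma.

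**Lemma 4.1.** *Suppose that $C_2^\nu\le C_1^\nu$. Then $u_{\Pi_2}(\alpha)\ge u_{\Pi_1}(\alpha)$ for all $\alpha>\alpha_0$. The inequality is strict if $\tau_1>0$ and the profiles are not identical. If $\nu>0$, then also $Q_2\ge Q_1$.*

**Lemma 4.2.** *Fix $\delta$, $\nu$ and $\Pi^\star$, and let $Q$ be continuous at $1-u\in(0,1)$. With $\sigma^2=\nu\epsilon/\delta$,*
$$\lim_{\epsilon\to0}\ \frac{2\epsilon}{\delta}\log\frac1{q^\Pi(u)}=\frac1{u+C^\nu(1-u)} .$$

*Proof of Theorem 1.* Assume (a), and let $\Pi_1$ attain the power $u$. Let $\alpha$ be the largest solution of $u_{\Pi_1}(\alpha)=u$. At a fixed power, increasing $\alpha$ raises $\zeta$ and lowers $F$. So $\alpha$ is admissible and $q^{\Pi_1}(u)=F(\alpha,u)$.

By Lemma 4.1, $u_{\Pi_2}(\alpha)\ge u$. Since $u_{\Pi_2}$ is continuous and vanishes at infinity, $u_{\Pi_2}(\alpha')=u$ for some $\alpha'\ge\alpha$. This $\alpha'$ is admissible for $\Pi_2$, so $q^{\Pi_2}(u)\le F(\alpha',u)\le q^{\Pi_1}(u)$. If the profiles differ, then $\alpha'>\alpha$ and the inequality is strict. This proves (b) and the last two assertions.

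Clearly (b) implies (c). By Lemma 4.2, (c) gives $C_2^\nu\le C_1^\nu$ outside a countable set. Left continuity then gives (a). $\square$

The proof of Lemma 4.1 uses a single-crossing property.

**Lemma 4.3.** *For $i=1,2$, let $Y_i$ be a positive random variable with quantile function $Q_{Y_i}$, and let $\mu_i\ge0$. Put*
$$\Lambda_i(v)=\mu_i+\int_0^vQ_{Y_i},\qquad m_i(\theta)=\mu_i+\mathbb E\min(Y_i,\theta).$$
*If $\Lambda_2/\Lambda_1$ is nondecreasing on $(0,1)$, there are no $0<\theta<\theta'$ with $m_2(\theta)>m_1(\theta)$ and $m_2(\theta')<m_1(\theta')$.*

*Proof.* Since quantile functions are nondecreasing,
$$m_i(\theta)=\min_{0\le v\le1}\{\Lambda_i(v)+(1-v)\theta\}.$$
Suppose that such $\theta<\theta'$ exist. Let $v$ attain the minimum for $m_1(\theta)$, and let $v'$ attain it for $m_2(\theta')$. For all $t\in[0,1]$,
$$\Lambda_2(t)+(1-t)\theta>\Lambda_1(v)+(1-v)\theta,\qquad\Lambda_2(v')+(1-v')\theta'<\Lambda_1(t)+(1-t)\theta' .$$
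Taking $t=v$ in the first inequality and $t=v'$ in the second gives $\Lambda_2(v)>\Lambda_1(v)$ and $\Lambda_2(v')<\Lambda_1(v')$. The opposite choices give
$$(v'-v)\theta<\Lambda_2(v')-\Lambda_1(v)<(v'-v)\theta',$$
so $v<v'$. The maps $\Lambda_i:[0,1]\to[0,\infty]$ are continuous, so $v$ and $v'$ can be moved into $(0,1)$ while keeping these three conclusions. This contradicts the monotonicity of $\Lambda_2/\Lambda_1$. $\square$

*Proof of Lemma 4.1.* Whether $\tau=0$ does not depend on the prior, and in that case both powers equal one. Assume that $\tau_1,\tau_2>0$.

For any $\mu\ge0$, the function $\log(\mu+L_i)$ is locally absolutely continuous on $(0,1)$ with derivative $1/C_i^\mu$. Hence
$$C_2^\mu\le C_1^\mu\quad\Longrightarrow\quad\frac{\mu+L_2}{\mu+L_1}\text{ is nondecreasing}.\tag{4.5}$$
If $\nu>0$, the ratio with $\mu=\nu$ starts at one. So $L_2\ge L_1$, and
$$Q_2=\frac{\nu+L_2}{C_2^\nu}\ge\frac{\nu+L_1}{C_1^\nu}=Q_1 .$$

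Now take $\mu=\nu/(1-x_0)\ge\nu$. Since $C_i^\mu=C_i^\nu+(\mu-\nu)/Q_i$, we have $C_2^\mu\le C_1^\mu$ whether or not $\nu$ vanishes. By (4.5), Lemma 4.3 applies with $Y_i=Z_i/\tau_i^2$ and $\mu_i=\mu/\tau_i^2$. By (4.2), equation (2.1) and the power take the form
$$\int m_i\,g=\frac{\delta-r_0}{\epsilon},\qquad u_{\Pi_i}(\alpha)=x_0+\int m_i\,\psi g-\frac{\mu\,g(0)}{\tau_i^2}.$$

In particular, $\int(m_2-m_1)g=0$. So either $m_1\equiv m_2$ or their difference takes both signs. In both cases Lemma 4.3 provides $\theta_0\in(0,\infty)$ such that $m_2\le m_1$ before $\theta_0$ and $m_2\ge m_1$ after it. Then
$$u_{\Pi_2}(\alpha)-u_{\Pi_1}(\alpha)=\int(m_2-m_1)\big(\psi-\psi(\theta_0)\big)g+\mu\,g(0)\big(\tau_1^{-2}-\tau_2^{-2}\big).$$
By (4.1), the integral is nonnegative, and it vanishes only if $m_1\equiv m_2$. The function $m_i$ determines $\mu_i$ and the law of $Y_i$, so $m_1\equiv m_2$ forces $C_1^\nu\equiv C_2^\nu$.

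This proves the lemma if $\nu=0$ or $\tau_2\ge\tau_1$. In the remaining case, $\nu>0$ and $\tau_2<\tau_1$, so $Q_2/\tau_2^2>Q_1/\tau_1^2$ everywhere. Since $x$ is strictly increasing, $u_{\Pi_2}(\alpha)>u_{\Pi_1}(\alpha)$. $\square$

*Proof of Lemma 4.2.* Write $\theta=\alpha^2\tau^2$, and divide (2.1) by $\epsilon\alpha^2$. For $\alpha\ge\epsilon^{-1/4}$ we have $r_0/(\epsilon\alpha^2)\le\alpha^2r_0\to0$. By (4.3), uniformly over such $\alpha$ with $\tau>0$,
$$\frac{\delta}{\epsilon\alpha^2}=\frac\nu\theta+\mathbb E\min(Z/\theta,1)+o(1).\tag{4.6}$$

At $\alpha=\epsilon^{-1/4}$ the left side diverges. At this value, therefore, $\theta\to0$ if $\nu>0$, and $\tau=0$ eventually if $\nu=0$. Either way $u_\Pi(\epsilon^{-1/4})\to1$. For small $\epsilon$, the largest solution $\alpha$ of $u_\Pi(\alpha)=u$ thus exceeds $\epsilon^{-1/4}$. It is admissible because $(1-\epsilon)x_0+\epsilon u\to0$, and $q^\Pi(u)=F(\alpha,u)$.

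At this solution, $u=\mathbb E\,x_\alpha(\alpha^2Z/\theta)$. By (4.3) and the monotonicity of $x_\alpha$, every limit point $\theta_\infty\in[0,\infty]$ of $\theta$ satisfies
$$\mathbb P(Z>\theta_\infty)\le u\le\mathbb P(Z\ge\theta_\infty).$$
Since $Q$ is continuous at $v=1-u$, this forces $\theta\to Q(v)$. Moreover $\mathbb E\min(Z/Q(v),1)=L(v)/Q(v)+u$, so (4.6) gives
$$\frac{\delta}{\epsilon\alpha^2}\to u+C^\nu(1-u).$$
In particular $\log(1/\epsilon)=o(\alpha^2)$. Hence $\log F(\alpha,u)=-(1+o(1))\alpha^2/2$, which proves the lemma. $\square$

*Proof of Corollary 2.3.* Part (a) follows from Theorem 1 and the identity $C^\nu=C^0+\nu/Q$. For $\nu>0$, domination implies $Q_2\ge Q_1$ by Theorem 1 and Lemma 4.1. This proves (c) and the necessity in (b). Conversely, if $Q\ge M^2$, then $C^\nu(v)\le v+\nu/M^2$, which is the profile of equal effects of size $M$. $\square$

### 4.2 The price

Put $J(\theta)=\theta^{-1}\mathbb E[Z;Z\le\theta]$. Then $C^0(v)\le J(Q(v))$. Conversely, let $v=\mathbb P(Z\le\theta)$. Then $J(\theta)=0$ if $v=0$, and otherwise $J(\theta)\le C^0(v)$, with a left limit if $v=1$. Hence
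$$\chi(\Pi)=\sup_{\theta>0}J(\theta).\tag{4.7}$$

*Proof of Theorem 2.* Fix $\alpha>\alpha_+$, and let $Y=Z/\tau^2$ and $m(\theta)=\mathbb E\min(Y,\theta)$. Since $\mathbb P(Y>\theta)=m(\theta)/\theta-J(\tau^2\theta)$,
$$u_\Pi(\alpha)-x_0=\int\mathbb P(Y>\theta)\,g\ \ge\ \int\frac m\theta\,g-\chi(\Pi).$$
The function $m(\theta)/\theta$ is nonincreasing. Chebyshev's association inequality for the measure $g\,d\theta$, together with $\int mg=(\delta-r_0)/\epsilon$, gives
$$\int\frac m\theta\,g\ \ge\ \frac{\int g\,\int mg}{\int\theta g}=u^\Delta(\alpha)-x_0 .$$
This proves the upper bound in (a).

For the lower bound, (2.1) gives $u^\Delta(\alpha)-u_\Pi(\alpha)=\mathbb E\,G_\alpha(Y)$, where
$$G_\alpha(s)=\gamma\,(r(s)-r_0)-(x(s)-x_0),\qquad\gamma=\frac{1-x_0}{1+\alpha^2-r_0}.$$
We have $G_\alpha(0)=G_\alpha(\infty)=0$ and $G_\alpha''=(\psi-\gamma)g$. The boundary values rule out strict concavity or strict convexity on the whole half-line. By (4.1), $G_\alpha$ is therefore strictly concave and then strictly convex. On the convex part it decreases to zero. It follows that $G_\alpha>0$ and that $G_\alpha(s)/s$ is decreasing on $(0,\infty)$. So for any $a\in(0,1)$,
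$$\mathbb E\,G_\alpha(Y)\ge G_\alpha(a\alpha^2)\,J(a\alpha^2\tau^2).$$

By Lemma 3.2(c), $a\alpha^2\tau^2$ takes every positive value. Let $\alpha_*<\alpha_+$ be the minimizer of $N$. By (4.7), the lower bound holds with
$$\kappa(\epsilon)=\sup_{0<a<1}\ \inf_{\alpha\ge\alpha_*}G_\alpha(a\alpha^2).$$
The minimizer solves $\epsilon\alpha=(1-\epsilon)\mathbb E(|W|-\alpha)_+$ (see Appendix A.2). So it is positive, depends only on $\epsilon$, and diverges as $\epsilon\to0$. The function $\alpha\mapsto G_\alpha(a\alpha^2)$ is continuous and positive, and it tends to $a$ by (4.3). Hence $\kappa(\epsilon)>0$ and $\kappa(\epsilon)\to1$.

For (b), direct integration shows that $\Pi^{[t]}$ has profile $\min(v,t)$. Every prior with index at most $t$ has $C^0(v)\le\min(v,t)$, so Theorem 1 applies. $\square$

*Proof of Corollary 2.5.* By Theorem 2, it suffices to compute indices. The formula in (c) follows from (4.7). Its value lies between $\max(1/m,M^{-2m})$ and $1/m+1/(2m\log M)$, which proves (c).

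With at most $m$ magnitudes, $Z$ has an atom $\theta$ of mass at least $1/m$, and $J(\theta)\ge1/m$. Letting $M\to\infty$ in (c) approaches this value, which proves (a).

If $1\le Z\le R^2$, Fubini's theorem gives
$$1=\int\frac{J(\theta)}\theta\,d\theta=\int_1^{R^2}\frac{J(\theta)}\theta\,d\theta+J(R^2)\le(1+2\log R)\,\chi(\Pi).$$
Equality holds for $\Pi^{[t]}$ with $t=1/(1+2\log R)$, which proves (b). $\square$

## 5 Illustrations

The examples below are exact calculations. A triple denotes three equally likely magnitudes. We list $3C^0$ at the right ends of the three thirds of $(0,1)$, which determines the profile.

*Example 1: familiar priors.* If $Q_2/Q_1$ is nondecreasing, which is the star order, then $C_2^0\le C_1^0$. So without noise, raising non-constant magnitudes to a power greater than one strictly improves the trade-off. The half-normal law has a decreasing density and an increasing hazard rate, so in the star order it lies between the uniform law on $(0,1)$ and the exponential law. Hence, among centered effect distributions and without noise, Laplace beats Gaussian and Gaussian beats uniform, for every $(\delta,\epsilon)$.

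*Example 2: the star order is not necessary.* The triples $(1,1,2)$ and $(1,10,15)$ give $(1,2,\frac32)$ and $(1,\frac{101}{100},\frac{326}{225})$. The second dominates without noise, although the ratios of magnitudes, $1,10,7.5$, are not monotone.

*Example 3: strength and Lorenz inequality are not sufficient.* The triple $(10,10,100)$ is stronger than $(1,2,4)$. It is also more unequal in the Lorenz order, both for the magnitudes and for their squares. Yet it gives $(1,2,\frac{51}{50})$, against $(1,\frac54,\frac{21}{16})$. By Lemma 4.2, without noise it has the *larger* FDP at any given power $u\in(\frac13,\frac23)$ once $\epsilon$ is small. With noise, the binding inequality is $2+3\nu/100\le(5+3\nu)/4$. So the stronger triple dominates exactly when $\nu\ge25/24$.

## 6 Discussion

The competition profile supplies the formal definition of effect size heterogeneity that WYS asked for. If "more heterogeneous" is to mean uniformly better noiseless selection by the Lasso, Theorem 1 shows that it must mean a pointwise smaller $C^0$. This order is partial, so no single number represents it. The index $\chi$ is the number that governs the distance to the optimal boundary.

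Several questions remain. The necessity in Theorem 1 is detected as $\epsilon\to0$, and we have not characterized domination at one fixed pair $(\delta,\epsilon)$. Theorem 2 is proved only without noise and below the transition. Finally, all our results assume independent Gaussian entries. It would be interesting to know which order replaces ours for correlated designs, or for SLOPE and the thresholded Lasso.

## A Technical Proofs

### A.1 Proof of Theorem 3

We use Gordon's inequality in the following form (Gordon, 1985; Thrampoulidis, Oymak and Hassibi, 2015, Theorem 3). Let the matrix $G$ and the vectors $\mathbf g,\mathbf h$ have independent standard normal entries. Let $(a,a')$ and $b$ range over compact sets, and let $\Psi(a,a',b)$ be continuous. Then for every $t$,
$$\mathbb P\Big(\min_{a,a'}\max_b\,[b^\top Ga+\Psi]<t\Big)\le2\,\mathbb P\Big(\min_{a,a'}\max_b\,[\|a\|\mathbf g^\top b+\|b\|\mathbf h^\top a+\Psi]\le t\Big).$$
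No convexity is required. The cited statement has no variable $a'$; to include it, apply that statement to $(a,\iota a')$ and let $\iota\to0$. We also use that, almost surely, the Lasso solution is unique for all $y$ and all $\lambda>0$ (Tibshirani, 2013).

Let $A=A(K,\xi)\ge1$ be a large constant, specified in Step 5. Steps 1–3 concern one admissible $\alpha\in[1/K,8A]$ with $\zeta\ge1/K$. Constants depend only on $K$ and $\xi$. Call an event *likely* if its failure probability is exponentially small in $n$, uniformly in $\beta,\sigma,\alpha$. We write $o(n)$ for a term that, for each fixed $\iota>0$, is likely to be at most $\iota n$ in absolute value, uniformly in the optimization variables. The symbol $o(1)$ is used likewise.

**Step 1: primal and dual objectives.** Rescale so that $\tau=1$. Then $\sigma\le1$, $\lambda=\alpha\zeta\in[K^{-2},8A]$, and
$$n\sigma^2+\sum_jr_\alpha(\beta_j^2)=n,\qquad\sum_jx_\alpha(\beta_j^2)=n(1-\zeta).\tag{A.1}$$
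Write $z=\sigma z_0$ with $z_0$ standard normal. Set $\bar X=[X,z_0/\sqrt n]$, and for $w\in\mathbb R^p$ set $\bar w=(w,-\sigma\sqrt n)$. It is likely that $\|\bar X\|\le R_0:=2+\sqrt{K+1}$. Put $R=3R_0^2$, $B=\{w:\|w\|\le2\sqrt n\}$ and $f(w)=\lambda(\|\beta+w\|_1-\|\beta\|_1)$. Define
$$P(w)=\tfrac12\|\bar X\bar w\|^2+f(w),\qquad D(v,s)=-\tfrac12\|v\|^2+\min_{w\in B}\,[f(w)-s^\top\bar w],$$
for $w\in B$, $v\in\mathbb R^n$ and $s\in\mathbb R^{p+1}$ with $\|v\|,\|s\|\le R\sqrt n$. Up to a constant, $P(w)$ is the Lasso objective at $\beta+w$.

Suppose that $w$ minimizes $P$ on $B$, and put $v=-\bar X\bar w$ and $s=\bar X^\top v$. By first-order optimality, $w$ attains the minimum in $D(v,s)$. Since $s^\top\bar w=-\|v\|^2$,
$$P(w)=D(v,s).\tag{A.2}$$

Let $\mathbf g\in\mathbb R^n$ and $\mathbf h\in\mathbb R^{p+1}$ be independent standard normal vectors, and set
$$w_j^*=\eta_\alpha(\beta_j+h_j)-\beta_j,\qquad s^*=\zeta(\mathbf h-\bar w^*),\qquad V=\tfrac12n\zeta^2+\mathbb Ef(w^*).$$
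The first $p$ coordinates of $s^*$ form a subgradient of $f$ at $w^*$. Whatever the size of $\beta_j$, we have $|w_j^*|\le|h_j|+\alpha$. Stein's identity gives $\mathbb E\,h_jw_j^*=x_\alpha(\beta_j^2)$. So Bernstein's inequality and (A.1) yield
$$\|\bar w^*\|^2=n+o(n),\qquad\mathbf h^\top\bar w^*=n(1-\zeta)+o(n),\qquad f(w^*)=V-\tfrac12n\zeta^2+o(n).\tag{A.3}$$
Also $\|\mathbf g\|^2=n+o(n)$. It is likely that $\|\mathbf h\|=O(\sqrt n)$ and that $w^*\in B$.

**Step 2: the auxiliary problems.** For the primal problem, start from
$$P(w)\ge\max_{\|v\|\le R\sqrt n}\big[v^\top\bar X\bar w-\tfrac12\|v\|^2\big]+f(w).$$
Let $P^{\rm aux}(w)$ be the right side with $v^\top\bar X\bar w$ replaced by $(\|\bar w\|\mathbf g^\top v-\|v\|\mathbf h^\top\bar w)/\sqrt n$. Put
$$\ell=\frac{\sqrt n\|\bar w\|-\mathbf h^\top\bar w}n,\qquad\Delta=\frac{\|\bar w^*\|\|\bar w\|-\bar w^{*\top}\bar w}n\ge0 .$$
The subgradient inequality and (A.3) give
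$$f(w)\ge f(w^*)+s^{*\top}(\bar w-\bar w^*)=V+n\big(\tfrac12\zeta^2+\zeta\Delta-\zeta\ell\big)+o(n).$$
Choosing $v=\rho\sqrt n\,\mathbf g/\|\mathbf g\|$ with $0\le\rho\le2\zeta$, we obtain
$$P^{\rm aux}(w)\ge V+n\big[\zeta\Delta+(\rho-\zeta)(\ell-\zeta)-\tfrac12(\rho-\zeta)^2\big]+o(n).$$
Since $\ell$ is bounded and $\zeta\ge1/K$, we may take $\rho-\zeta$ to be a small positive multiple of $\ell-\zeta$. The bracket is then at least $c(\Delta+(\ell-\zeta)^2)$.

With $t=\|\bar w\|/\|\bar w^*\|=O(1)$, we have $\|\bar w-t\bar w^*\|^2=2tn\Delta$. As a function of $\bar w$, the quantity $\ell$ is positively homogeneous and $O(n^{-1/2})$-Lipschitz, and it equals $\zeta+o(1)$ at $\bar w^*$. Thus $\zeta|t-1|\le|\ell-\zeta|+O(\sqrt\Delta)+o(1)$. Combining these bounds,
$$P^{\rm aux}(w)\ge V+c\|w-w^*\|^2+o(n).\tag{A.4}$$

For the dual problem, add $\min_{\|b\|\le2\sqrt n}b^\top(s-\bar X^\top v)$ to $D(v,s)$. This term vanishes when $s=\bar X^\top v$. The corresponding auxiliary objective is
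$$D^{\rm aux}(v,s)=D(v,s)+\min_{\|b\|\le2\sqrt n}\Big[b^\top s+\frac{\|b\|\mathbf g^\top v-\|v\|\mathbf h^\top b}{\sqrt n}\Big].$$
Now put
$$\rho=\frac{\|v\|}{\sqrt n},\qquad e=\rho\mathbf h-s,\qquad t=\frac{\|e\|}{\sqrt n},\qquad\Delta'=\frac{\|e\|\|\bar w^*\|-e^\top\bar w^*}n\ge0.$$
Taking $b$ along $e$ bounds the minimum over $b$ by $-2n(t-\rho)_++o(n)$. Taking $w=w^*$ in $D$ gives
$$D(v,s)\le V+n\big[-\tfrac12(\rho-\zeta)^2+t-\rho-\Delta'\big]+o(n).$$
Hence
$$D^{\rm aux}(v,s)\le V-n\big[\tfrac12(\rho-\zeta)^2+|t-\rho|+\Delta'\big]+o(n).$$
Here $\rho$ and $t$ are bounded, $\|e-t\bar w^*\|^2=2tn\Delta'+o(n)$, and
$$s-s^*=(\rho-\zeta)\mathbf h-(e-t\bar w^*)-(t-\zeta)\bar w^*.$$
Therefore
$$D^{\rm aux}(v,s)\le V-c\|s-s^*\|^2+o(n).\tag{A.5}$$

Fix $d\ge0$. Let $\mathcal E\subset B$ and $\mathcal F\subset\mathbb R^{p+1}$ be deterministic closed sets that are likely to be at distance at least $d\sqrt n$ from $w^*$ and $s^*$, respectively. Apply Gordon's inequality to the primal problem and to the negative of the dual problem. By (A.4) and (A.5),
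$$\min_{\mathcal E}P\ge V+cd^2n+o(n),\qquad\max_{s=\bar X^\top v\in\mathcal F}D(v,s)\le V-cd^2n+o(n).\tag{A.6}$$

**Step 3: counting selections.** Let $I$ be the support of $\beta$ or its complement, and let $n_I=\sum_{j\in I}x_\alpha(\beta_j^2)$. Define
$$\mathcal E_0=\{w:\#\{j\in I:\beta_j+w_j\ne0\}\le n_I-\xi n\},\qquad\mathcal F=\{s:\#\{j\in I:|s_j|\ge\lambda\}\ge n_I+\xi n\}.$$
Let $\mathcal E$ consist of the boundary of $B$ and the points of $B$ within distance $\lambda$ of $\mathcal E_0$.

Put $a=\xi/(4K)<\alpha$. The density of $|\beta_j+h_j|$ is at most one. By Hoeffding's inequality, the following two events are likely.

- At least $n_I-\xi n/2$ indices in $I$ have $|\beta_j+h_j|>\alpha+a$. For these indices, $|\beta_j+w_j^*|>a$.
- At most $n_I+\xi n/2$ indices in $I$ have $|\beta_j+h_j|>\alpha-a$. For the other indices in $I$, $|s_j^*|\le\lambda-\zeta a$.

On these events, $\operatorname{dist}(w^*,\mathcal E_0)$ and $\operatorname{dist}(s^*,\mathcal F)$ are at least $\zeta a\sqrt{\xi n/2}$. Since also $\|w^*\|^2\le n+o(n)$, (A.6) holds for $\mathcal E$ and $\mathcal F$ with a constant $d>0$.

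Let $T$ denote clipping to $[-n,n]$. Call $(\tilde\beta,\tilde\sigma)$ a *neighbor* of $(\beta,\sigma)$ if
$$\sum_j|T(\tilde\beta_j/\lambda)-T(\beta_j/\lambda)|+n|\tilde\sigma-\sigma|/\lambda\le1.\tag{A.7}$$
For large $n$, the restriction of $f$ to $B$ depends on $\beta$ only through the values $T(\beta_j/\lambda)$. So on the event $\|\bar X\|\le R_0$, passing to a neighbor with the same $X,z_0,\lambda$ changes $P$ and $D$ by $O(1)$, uniformly over neighbors.

Let $(\tilde w,\tilde v,\tilde s)$ be the triple in (A.2) for a neighbor. Then $P(\tilde w)=D(\tilde v,\tilde s)+O(1)$. Applying (A.6) with $d=0$ to the sets $B$ and $\mathbb R^{p+1}$ shows that both sides equal $V+o(n)$. Applying it with $d>0$ then shows that it is likely that $\tilde w\notin\mathcal E$ and $\tilde s\notin\mathcal F$, for all neighbors at once.

In particular, $\tilde w$ is interior to $B$. By convexity, $\tilde\beta+\tilde w$ is the Lasso solution, and its residual satisfies $\|\tilde v\|\le R\sqrt n$. Selected coordinates have $|\tilde s_j|=\lambda$, so at most $n_I+\xi n$ are selected in $I$.

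At an unselected coordinate, $|\tilde\beta_j|=|\tilde w_j|\le2\sqrt n$, so neither term of index $j$ in (A.7) is clipped. Replacing all such $\tilde w_j$ by $-\beta_j$ therefore moves $\tilde w$ by at most $\lambda$. The resulting point lies outside $\mathcal E_0$, because $\tilde w\notin\mathcal E$. So at least $n_I-\xi n$ coordinates are selected in $I$.

**Step 4: uniformity in $\alpha$.** Return to the original scale. For each admissible $\alpha\in[1/K,8A]$ with $\zeta\ge1/K$, consider
$$\sum_j\min(|\beta_j|/\lambda,n)+n\sigma/\lambda\ \in[0,\,np+nK^2].$$
Group the values of $\alpha$ by the integer part of this quantity, and choose one representative from each of the $O(n^2)$ groups.

Every summand is nonincreasing in $\lambda$. So if $\alpha'$, with penalty $\lambda'$, is in the group of a representative $\alpha$, then $(\lambda/\lambda')(\beta,\sigma)$ satisfies (A.7). The Lasso for this neighbor at $\lambda$ has the same support as the original Lasso at $\lambda'$. By a union bound, it is likely that for every $\alpha'$ the count in $I$ is within $\xi n$ of the prediction $n_I(\alpha)$ for its representative.

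For each fixed $\alpha'$, Step 3 also makes it likely that this count is within $\xi n$ of $n_I(\alpha')$. Two likely events intersect for large $n$, so the deterministic bound $|n_I(\alpha)-n_I(\alpha')|\le2\xi n$ holds. This proves the theorem for $\alpha\le8A$, with tolerance $3\xi$.

**Step 5: large $\alpha$.** By (2.1), (4.4) and $k\ge n/K$, we can choose $A$ so that $4R_0^2R^2/A^2\le\xi$ and, for all $\alpha\ge A$,
$$pr_0\le n/2,\qquad\tau>0,\qquad\sum_jx_\alpha(\beta_j^2/\tau^2)\le\xi n/2.$$
In particular $\zeta\ge1/2$ there, and the predicted counts are at most $\xi n$.

For $\alpha\ge1$, the identity $r'=1-x$ and the bound $r\le1+\alpha^2$ give
$$\tfrac13\min(s,\alpha^2)\le r(s)-r_0\le2\min(s,\alpha^2).$$
Put $\theta_\alpha=\alpha^2\tau^2$ and $H(\theta)=n\sigma^2/\theta+\sum_j\min(\beta_j^2/\theta,1)$. Then (2.1) yields
$$\frac n{4\alpha^2}\le H(\theta_\alpha)\le\frac{3n}{\alpha^2},\qquad\alpha\ge A.$$
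For $\alpha>8A$, it follows that $H(\theta_\alpha/4)\le4H(\theta_\alpha)<H(\theta_A)$. Since $H$ is nonincreasing, $\theta_\alpha>4\theta_A$. So the penalty $\lambda_\alpha=\zeta\sqrt{\theta_\alpha}$ exceeds $\lambda_A$.

Let $v(\lambda)$ be the Lasso residual. By duality, $v(\lambda)/\lambda$ minimizes $\lambda\|v\|^2/2-y^\top v$ over $\{v:\|X^\top v\|_\infty\le1\}$. Its norm is therefore nonincreasing in $\lambda$. By the residual bound of Step 3 at $\alpha=A$, it is likely that for all $\lambda\ge\lambda_A$ the number of selected variables is at most
$$\frac{\|X^\top v(\lambda)\|^2}{\lambda^2}\le R_0^2\,\frac{\|v(\lambda_A)\|^2}{\lambda_A^2}\le\frac{4R_0^2R^2n}{A^2}\le\xi n .$$
This covers $\alpha>8A$. Replacing $\xi$ by $\xi/3$ completes the proof. $\square$

### A.2 Proof of Lemma 3.2

Let $d(s)=\phi(\alpha-\sqrt s)+\phi(\alpha+\sqrt s)$ and $d_0=d(0)$, and let $e=d_0-\alpha x_0=\mathbb E(|W|-\alpha)_+>0$. In this subsection, primes denote derivatives in $\alpha$. Direct calculation gives
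$$\partial_\alpha x=-d,\qquad\partial_\alpha r=2\alpha x-2d,\qquad e'=-x_0,\qquad r_0=x_0-\alpha e .$$
Hence $N'/2=\epsilon\alpha-(1-\epsilon)e$, the function $N$ is strictly convex, and
$$N=(1-\epsilon)x_0+\epsilon+\alpha N'/2.$$
Below the transition, $N'(\alpha_+)>0$. Evaluating the last identity at $\alpha_+$ proves (b), because $x_0$ decreases and $u_\Pi\le1$.

As $\alpha\downarrow\alpha_+$, we have $\tau\to0$ and $u_\Pi\to1$. As $\alpha\to\infty$, (2.1) and (4.3) give $\mathbb E\min(Z/(\alpha\tau)^2,1)\to0$, so $\alpha\tau\to\infty$. Continuity and (b) now prove (c).

For (a), we use the inequalities
$$\frac{d(s)}{x(s)}\le\frac{d_0}{x_0},\qquad\alpha<\frac{d_0}{x_0}\le\frac{x_0}e.\tag{A.8}$$
The first holds because the density of $|\sqrt s+W|$ relative to that of $|W|$, namely $t\mapsto\exp(-s/2)\cosh(t\sqrt s)$, is nondecreasing. The second is $e>0$. For the third, the increasing hazard rate of $|W|$ gives $2\Phi(-t)\le(x_0/d_0)\,2\phi(t)$ for $t\ge\alpha$, and we integrate over $t$.

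Write $u=u_\Pi$, $Y=Z/\tau^2$ and $b=\epsilon\alpha u-(1-\epsilon)e$. The functions $s(1-x(s))$ and $sg(s)$ are bounded, locally uniformly in $\alpha$, so we may differentiate (2.1) implicitly. This gives
$$(\log\tau^{-2})'=\frac{2\,(\mathbb E\,d(Y)-b/\epsilon)}{\mathbb E[Y(1-x(Y))]}.$$
Since $u'=-\mathbb E\,d(Y)+\mathbb E[Yg(Y)]\,(\log\tau^{-2})'$, we obtain
$$-u'=(1-\omega)\,\mathbb E\,d(Y)+\omega\,\frac b\epsilon,\qquad\omega=\frac{2\,\mathbb E[Yg(Y)]}{\mathbb E[Y(1-x(Y))]}.\tag{A.9}$$
Here $0<\omega<1$, because $g(s)=\int_s^\infty\psi g<(1-x(s))/2$ by (4.1).

We claim that $b>0$, or equivalently that $\alpha u/e>(1-\epsilon)/\epsilon$. This holds near $\alpha_+$, where $b\to N'(\alpha_+)/2$. At a first zero of $b$, (A.8) and (A.9) would give
$$\Big(\log\frac{\alpha u}e\Big)'=\frac1\alpha-(1-\omega)\frac{\mathbb E\,d(Y)}u+\frac{x_0}e>0.$$
This is impossible at a point where $\alpha u/e$ first descends to $(1-\epsilon)/\epsilon$. So $b>0$, and (A.9) gives $u'<0$.

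Finally, $b/(\epsilon u)<\alpha$. So (A.8) and (A.9) yield $-u'/u<d_0/x_0=-x_0'/x_0$. Thus $u/x_0$ is strictly increasing, and $F(\alpha,u_\Pi(\alpha))$ is strictly decreasing. $\square$
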